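# Sharp Memory Bounds in Co-stabilization of Scalar Pairs and Collinear Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-stabilization asks for one controller that stabilizes several systems. Zeng, Ozay and Sznaier exhibited scalar pairs that dynamic state feedback co-stabilizes and static feedback does not, and they left open how much memory is needed. We determine the least memory for every scalar pair with nonzero input gains. For state-history feedback of horizon $h$, the feasible range saturates, and we determine its limit and its leading correction as $h\to\infty$. With equal input gains, the gap between the open-loop poles can approach $2(p+1)$ with memory $p$, but only $16-(\frac{80}{3}+o(1))\frac{\log h}{h}$ with horizon $h$. The horizon law holds for any fixed number $M\ge2$ of scalar systems whose parameters are collinear, and its normalized coefficient is $\frac{M+3}{3(M-1)}$. It also gives the sharp large-dimension asymptotics of the static threshold for the $\exp(n)$-hard pair of Zeng et al.

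## I. Introduction

Lower bounds for learning to stabilize rely on systems that are hard to distinguish and have no common stabilizing controller [2], [3]. The second property depends on which controllers are allowed. Zeng, Ozay and Sznaier [1, Theorem 1] proved that two kinds of scalar pairs, with distant poles or with distant input gains, can be co-stabilized by dynamic feedback although static feedback fails. Their theorem does not bound the memory. They computed the pole gaps $2$ and $4$ for horizons one and two, and left the general relation between memory and gap open.

We study this relation for both architectures in [1]. Our contributions are the following.

- We find the least memory of a co-stabilizing dynamic controller for every scalar pair with nonzero input gains, and we construct such a controller (Theorem 1).
- For a fixed number of collinear scalar systems, we find the threshold of state-history feedback up to an error $o(\log h/h)$ (Theorem 2). This is the main result.
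- For the $\exp(n)$-hard pair of [3] with a fixed unstable pole, we find the static threshold up to a relative error $o(\log n/n)$ (Theorem 3). It is exponentially smaller than the bound used in [1, Theorem 3].

Several ingredients are known. The necessity part of Theorem 1 is an elementary distortion bound of the kind studied by Blondel and Rupp [4]; see also [5]. The constant $16$ comes from the theorem of Hurwitz and Carathéodory on the modular function [6]. Such covering arguments give thresholds for three plants at unrestricted controller order [7], [8]. Dmitrishin et al. [9], [10] obtained the bound $16$ on the diameter of a set of multipliers stabilized by one linear delayed feedback. The limiting threshold in Theorem 2 therefore follows from classical methods, and our contribution is the dependence on the horizon.

The closest recent work concerns the Belgian chocolate problem, whose threshold was determined by Liu and by Ji, Wang and Yu (see [11]). For that problem, Wang and Dong [12] show that rational controllers of order $n$ lose $C/n$ to leading order, using sums over Farey intervals. We also sum local contributions along the boundary of a covering surface. State-history controllers are polynomials, however, which leads to different local problems and to an additional logarithm.

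Section II sets up the problem, Section III states the results, and Section IV concludes. The proofs are in the appendix.

## II. Problem Setup

Consider $M\ge2$ distinct real scalar systems
$$S_i:\quad x_{t+1}=a_ix_t+b_iu_t,\qquad b_i\ne0.\tag{1}$$
A *linear dynamic state feedback controller with memory $p$* is
$$\mathbf z_{t+1}=\mathbf F\mathbf z_t+\mathbf Gx_t,\qquad u_t=\mathbf H\mathbf z_t+\mathbf Kx_t,\qquad \mathbf z_t\in\mathbb R^p.\tag{2}$$
It is *static* if $p=0$, and *stable* if all eigenvalues of $\mathbf F$ lie in the open unit disk $\mathbb D$. A *state-history feedback controller with horizon $h$* is
$$u_t=k_0x_t+\dots+k_{h-1}x_{t-h+1}.\tag{3}$$
This is a stable controller with memory $h-1$. A controller *co-stabilizes* the systems if all $M$ closed loops are asymptotically stable.

The family is *collinear* if the points $(a_i,b_i)$ lie on a line. Every pair is collinear, as is every family with a common pole or a common input gain. Write $g_i=-a_i/b_i$ for the deadbeat gains. If the line contains the origin, these gains coincide and static feedback suffices. Otherwise the line has the form
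$$\alpha a_i+\kappa b_i=1.\tag{4}$$

**Remark 1.** If $|\alpha|>1$, the static gain $\kappa/\alpha$ places every closed-loop pole at $1/\alpha$ and co-stabilizes the family. If $|\alpha|\le1$, co-stabilization by (2) requires the $b_i$ to have a common sign (Appendix A). If they do and $|\alpha|=1$, a small change of the gain $\kappa/\alpha$ suffices. Finally, the substitutions $u_t\mapsto-u_t$ and $(x_t,u_t)\mapsto((-1)^tx_t,(-1)^{t+1}u_t)$ reverse the signs of all $b_i$ and of all $a_i$, respectively. They preserve each controller class.

Only the following case remains.

**Definition 1.** A family satisfying (4) is *normalized* if $0\le\alpha<1$, all $b_i>0$, and $g_1<\dots<g_M$. Equivalently,
$$b_i=\frac1{\kappa-\alpha g_i},\qquad a_i=-g_ib_i,\qquad \kappa>\alpha g_M,\tag{5}$$
with such $\alpha$ and $g_i$.

A common input gain corresponds to $\alpha=0$. A common pole $a>1$ corresponds to $\alpha=1/a$.

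## III. Linear Dynamic State Feedback vs. Linear State-History Feedback

Table I specializes the results to the two pairs of [1, Theorem 1]. It uses the function
$$\Gamma(q)=\prod_{k\ge1}\left(\frac{1+q^{2k-1}}{1-q^{2k-1}}\right)^8 .$$

**Table I.** A pair is co-stabilizable exactly when its gap is below the listed value. In each row, $\varepsilon_h\sim\frac53\frac{\log h}{h}$, with $a$ fixed in the second row.

| Pair | Gap | Memory $p$ | Horizon $h$ |
|---|---|---|---|
| $b_1=b_2$ | $\lvert a_1-a_2\rvert$ | $2(p+1)$ | $16e^{-\varepsilon_h}$ |
| $a_1=a_2=a>1$, $0<b_1<b_2$ | $b_2/b_1$ | $\left(\frac{a+1}{a-1}\right)^{p+1}$ | $\Gamma(e^{-\varepsilon_h}/a)$ |

### A. Scalar Systems

We begin with dynamic controllers.

**Theorem 1.** *For a normalized pair, let*
$$\mathcal I=\frac{|a_1-a_2|}2\quad\text{if }\alpha=0,\qquad \mathcal I=\frac{\log(b_2/b_1)}{\log\frac{1+\alpha}{1-\alpha}}\quad\text{if }\alpha>0 .$$
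*A co-stabilizing controller (2) with memory $p$ exists if and only if $\mathcal I<p+1$. The least memory is $\lfloor\mathcal I\rfloor$.*

Together with Remark 1, this settles every pair (1).

The result for state-history feedback involves the domain $X=\mathbb C\setminus\{g_1,\dots,g_M\}$. The covering surface of $X$ associated with a simple loop around $\infty$ is a punctured disk. Hence there is a unique holomorphic covering map
$$J:\mathbb D\setminus\{0\}\to X,\qquad J(q)=\mathfrak c/q+O(1)\ \text{ as }q\to0,\qquad \mathfrak c>0.$$
By uniqueness, $J$ is real on the real axis. It has no critical points, so $J'<0$ on $(0,1)$. For $\varepsilon\ge0$, put
$$\Lambda_\xi(\varepsilon)=\xi J(\xi e^{-\varepsilon})\quad(0<\xi<1),\qquad \Lambda_0(\varepsilon)=\mathfrak c\,e^{\varepsilon}.$$
Each $\Lambda_\xi$ has positive derivative and tends to $+\infty$.

**Theorem 2.** *Fix $M\ge2$, $g_1<\dots<g_M$ and $\alpha\in[0,1)$. There are numbers $\varepsilon_h\ge0$, $h\ge1$, such that the family (5) is co-stabilizable by state-history feedback with horizon $h$ if and only if $\kappa>\Lambda_\alpha(\varepsilon_h)$. As $h\to\infty$,*
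$$\varepsilon_h=\left(\frac{M+3}{3(M-1)}+o(1)\right)\frac{\log h}{h}.\tag{6}$$
*If $\kappa\le\Lambda_\alpha(0)$, no stable controller (2) of any memory co-stabilizes the family.*

The coefficient in (6) depends only on $M$, although the error term may depend on $\alpha$ and the $g_i$. Inverting (6), the least horizon for $\kappa=\Lambda_\alpha(\varepsilon)$ is asymptotic to $\frac{M+3}{3(M-1)}\,\varepsilon^{-1}\log(1/\varepsilon)$ as $\varepsilon\downarrow0$.

For pairs, the covering map is explicit.

**Corollary 1.** *For a normalized pair, $\varepsilon_h$ depends only on $h$ and $\alpha$, and $\varepsilon_h\sim\frac53\frac{\log h}h$ for fixed $\alpha$.*

- *If $\alpha=0$, horizon $h$ suffices if and only if*
$$|a_1-a_2|<16e^{-\varepsilon_h}=16-\left(\frac{80}3+o(1)\right)\frac{\log h}h .$$
- *If $\alpha>0$, horizon $h$ suffices if and only if $b_2/b_1<\Gamma(\alpha e^{-\varepsilon_h})$.*

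The two architectures behaved alike in the experiments of [1], but they differ at larger gaps. For example, if $b_1=b_2$ and $|a_1-a_2|=16$, then memory $8$ suffices and no horizon does.

### B. $\exp(n)$-Hard Systems

Let $n\ge2$, $r>1$, $v>0$ and $\bar b>0$. With $\mathbf e_j$ the standard basis of $\mathbb R^n$, the pair of [3], [1] is
$$\mathbf A=r\mathbf e_1\mathbf e_1^\top+v\sum_{j=1}^{n-1}\mathbf e_j\mathbf e_{j+1}^\top,\qquad \mathbf B_3=v\mathbf e_n,\qquad \mathbf B_4=v\mathbf e_n+\bar b\,\mathbf e_1.\tag{7}$$
Static feedback for this pair leads to the same polynomials as scalar feedback with horizon $n$.

**Theorem 3.** *There are numbers $\varepsilon_n'\ge0$, depending only on $n$ and $r$, such that the pair (7) is co-stabilizable by linear static state feedback if and only if*
$$\bar b<\frac{v^n}{r^{n-1}}\Big(\Gamma(e^{-\varepsilon_n'}/r)-1\Big).$$
*For fixed $r$, we have $\varepsilon_n'=(\frac53+o(1))\frac{\log n}n$ as $n\to\infty$.*

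Theorem 3 of [1] excludes static feedback for $\bar b>(2v/(r-1))^n$. For fixed $r$, the true threshold is smaller by a factor of order $(2r/(r-1))^n$.

## IV. Conclusion and Future Work

We found the exact memory requirement for scalar pairs and the asymptotically sharp horizon requirement for collinear scalar families. We have not obtained a closed formula for $\varepsilon_h$ at each finite $h$. The least dynamic memory for three or more systems, and the horizon law for families that are not collinear, also remain to be determined.

## Appendix

Throughout, $\mathbb H$ is the upper half-plane and $\mathrm i=\sqrt{-1}$. A holomorphic function is *real* if it commutes with complex conjugation. Constants $C,c>0$ and implied constants may depend on the $g_i$ and on the fixed parameters $\alpha,\xi,\eta$.

### A. Some Complex-Analytic Preliminary Results

For a controller (2), put
$$d(w)=\det(\mathbf I-w\mathbf F),\qquad k(w)=d(w)\big(\mathbf K+w\mathbf H(\mathbf I-w\mathbf F)^{-1}\mathbf G\big).$$
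These are real polynomials of degree at most $p$, with $d(0)=1$. Every such pair has a companion realization with memory $p$. The controller (3) has $d=1$ and $k=\sum_jk_jw^j$.

Let $L(w)=\alpha-w$. By a Schur complement and (4), the reversed characteristic polynomial of the $i$th closed loop is
$$f_i=(1-a_iw)d-b_iwk=b_i\,(\kappa d-wk-g_iLd).\tag{8}$$
The loop is stable exactly when $f_i$ has no zero in $\overline{\mathbb D}$. In that case $f_i>0$ on $[-1,1]$. Since $f_i(\alpha)/b_i$ does not depend on $i$, the sign condition in Remark 1 follows.

From now on $0\le\alpha<1$. For a function $F$, write $F_i=F-g_iL$. A real holomorphic function $F$ on $\mathbb D$ is *admissible* if $F(\alpha)>0$ and no $F_i$ vanishes in $\mathbb D$. Let $\mathcal F_h$ consist of the admissible polynomials of degree at most $h$ for which no $F_i$ vanishes in $\overline{\mathbb D}$. Let $m(w)=(\alpha-w)/(1-\alpha w)$, which is an involution of $\mathbb D$.

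**Lemma 1.** *The admissible functions are exactly the functions $F=L\cdot(J\circ\omega\circ m)$, where $\omega:\mathbb D\to\mathbb D$ is real and holomorphic, vanishes only at $0$, and has $\omega'(0)>0$. For $\xi\in[0,1)$, define $\varepsilon_F(\xi)=-\log(\omega(\xi)/\xi)$, by continuity at $\xi=0$. Then $\varepsilon_F(\xi)\ge0$ and*
$$F(m(\xi))=\frac{1-\alpha^2}{1-\alpha\xi}\,\Lambda_\xi(\varepsilon_F(\xi)).\tag{9}$$
*The function $R=F/L$ satisfies*
$$R^\#(w):=\frac{|R'(w)|}{1+|R(w)|^2}\le\frac C{1-|w|^2}.\tag{10}$$
*For $h\ge1$, the set $\{\varepsilon_F(\xi):F\in\mathcal F_h\}$ is an open half-line, denoted by $(\varepsilon_h(\xi),\infty)$.*

*Proof.* If $F$ is admissible, then $R\circ m$ maps $\mathbb D\setminus\{0\}$ into $X$ and has a simple pole with positive residue at $0$. It therefore lifts through $J$ to a map $\omega$ that equals $J^{-1}\circ R\circ m$ near $0$. This map has the stated properties. The converse and (9) follow by substitution, and Schwarz's lemma gives $\varepsilon_F(\xi)\ge0$.

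The hyperbolic metric of $X$ dominates a multiple of the spherical metric, and $J$ is a local hyperbolic isometry. Hence $(1-|q|^2)J^\#(q)$ is bounded for $|q|\ge\frac12$. It is bounded for $|q|\le\frac12$ because $J$ is meromorphic there. The Schwarz–Pick lemma gives (10).

Large positive constants belong to $\mathcal F_h$, and a member of $\mathcal F_h$ remains one after a small real constant is added. For $0<t\le1$, the class is also preserved by
$$F\mapsto F^{[t]},\qquad F^{[t]}(w)=t^{-1}F(\alpha+t(w-\alpha)).\tag{11}$$
Since $F^{[t]}(m(\xi))\to+\infty$ as $t\downarrow0$, the last assertion follows from (9). ∎

Let $P_\xi(t)=(1-\xi^2)/(1-2\xi\cos2\pi t+\xi^2)$ be the Poisson kernel. Theorems 2 and 3 rest on the following result, which is proved in Appendices E–G.

**Proposition 1.** *For fixed $g_1<\dots<g_M$ and $\alpha,\xi\in[0,1)$,*
$$\varepsilon_h(\xi)=(\beta+o(1))\frac{\log h}h,\qquad \beta=\frac{M+3}{3(M-1)}\int_0^1\frac{P_\xi(t)}{P_\alpha(t)}\,dt .$$

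### B. Proof of Theorem 1

By (8), $f_1/b_1-f_2/b_2=(g_2-g_1)Ld$. Hence
$$\frac{f_2(\alpha)}{f_1(\alpha)}=\frac{b_2}{b_1}\quad\text{if }\alpha>0,\qquad f_2'(0)-f_1'(0)=a_1-a_2\quad\text{if }\alpha=0.\tag{12}$$
A stable loop has $f_i=\prod_{j=1}^{p+1}(1-z_jw)$ with $|z_j|<1$. Thus $|f_i'(0)|<p+1$, and $(1-\alpha)^{p+1}<f_i(\alpha)<(1+\alpha)^{p+1}$ when $\alpha>0$. With (12), this gives $\mathcal I<p+1$.

Conversely, if $\mathcal I<p+1$, there is $t\in(-1,1)$ such that $f_1=(1-tw)^{p+1}$ and $f_2=(1+tw)^{p+1}$ satisfy (12). Put
$$d=\frac{f_1/b_1-f_2/b_2}{(g_2-g_1)L},\qquad k=\frac{(1-a_1w)d-f_1}{b_1w}.$$
By (12) and (5), $d$ is a polynomial of degree at most $p$ with $d(0)=1$. Then $k$ is also a polynomial of degree at most $p$, and (8) holds for both systems. ∎

### C. Proof of Theorem 2 and Corollary 1

For the controller (3), equation (8) reads $f_i=b_iF_i$ with $F=\kappa-wk$. So horizon $h$ suffices exactly when some $F\in\mathcal F_h$ has $F(0)=\kappa$. By Lemma 1 with $\xi=\alpha$, this means $\kappa>\Lambda_\alpha(\varepsilon_h)$, where $\varepsilon_h=\varepsilon_h(\alpha)$. Proposition 1 gives (6).

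If a stable controller co-stabilizes the family, then $F=\kappa-wk/d$ is holomorphic near $\overline{\mathbb D}$ and no $F_i$ vanishes on $\overline{\mathbb D}$. Its Taylor polynomial of large degree $h$ lies in $\mathcal F_h$. Hence $\kappa>\Lambda_\alpha(0)$, which completes the proof of Theorem 2.

Now let $M=2$. The modular function $\lambda(q)=1-1/\Gamma(q)=16q+O(q^2)$ is a covering map from $\mathbb D\setminus\{0\}$ onto $\mathbb C\setminus\{0,1\}$ [6]. Therefore $J=g_1+(g_2-g_1)/\lambda$. Replacing $F$ by $F_1/(g_2-g_1)$ reduces to $(g_1,g_2)=(0,1)$ without changing $\omega$, so $\varepsilon_h$ depends only on $h$ and $\alpha$. By (5), the condition $\kappa>\Lambda_\alpha(\varepsilon_h)$ becomes $|a_1-a_2|<16e^{-\varepsilon_h}$ if $\alpha=0$. It becomes $1-b_1/b_2<\lambda(\alpha e^{-\varepsilon_h})$ if $\alpha>0$. ∎

### D. Proof of Theorem 3

Let $\chi_i$ be the characteristic polynomial of $\mathbf A+\mathbf B_i\mathbf K$, and let $k_1=\mathbf K\mathbf e_1$. As in [3], the matrix determinant lemma gives
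$$\chi_4(z)=\chi_3(z)-\bar bk_1z^{n-1},\qquad \chi_3(r)=-v^nk_1 .$$
Since $(\mathbf A,\mathbf B_3)$ is controllable, $\chi_3$ can be any real monic polynomial of degree $n$. Put $f_i(w)=w^n\chi_i(1/w)$. Co-stabilization is then equivalent to the existence of real polynomials $f_3,f_4$ of degree at most $n$, without zeros in $\overline{\mathbb D}$, such that
$$f_3(0)=1,\qquad f_4-f_3=\gamma w\ \text{ for some }\gamma>0,\qquad \frac{f_4(1/r)}{f_3(1/r)}=1+\frac{\bar b\,r^{n-1}}{v^n}.$$

Take $\alpha=0$ and $(g_1,g_2)=(0,1)$. The formula $F(w)=f_4(-w)/\gamma$ gives a bijection from the pairs satisfying the first two conditions onto $\mathcal F_n$, with $F_2(w)=f_3(-w)/\gamma$. Since $J=1/\lambda$, Lemma 1 gives $f_4/f_3=\Gamma\circ\omega$. The possible values of $f_4(1/r)/f_3(1/r)$ thus form the interval $(1,\Gamma(e^{-\varepsilon_n'}/r))$, where $\varepsilon_n'=\varepsilon_n(1/r)$. Proposition 1 applies with $\beta=\frac53\int_0^1P_{1/r}=\frac53$. ∎

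### E. Auxiliary Lemmas for Proposition 1

The proof replaces the degree bound by the inequality $\operatorname{Re}(wF_i'/F_i)\le h/2$. This inequality forces a small contribution to $\varepsilon_F$ near each of many cusps of the covering. Lemma 2 sums these contributions, Lemma 3 determines their optimal size, and Lemma 4 recovers a polynomial from the inequality.

**Cusps.** The map $\tilde J(\tau)=J(e^{2\pi\mathrm i\tau})$ is a universal covering $\mathbb H\to X$, and $X$ has hyperbolic area $2\pi(M-1)$. A *cusp* is a real parabolic fixed point $x$ of the deck group. It lies over one of the punctures $g_1,\dots,g_M,\infty$. Choose $c_x>0$ so that
$$\gamma_x(\tau)=-\frac1{c_x^2(\tau-x)}$$
conjugates the stabilizer of $x$ to the integer translations. The horodisk $H_x=\{\operatorname{Im}\gamma_x>1\}$ has diameter $c_x^{-2}$. The sets $H_x$ and $\{\operatorname{Im}\tau>1\}$ are pairwise disjoint, and each projects onto a neighborhood of a puncture of area $1$ [13, Section 4.4]. Consequently,
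$$c_x\ge1,\qquad c_xc_{x'}|x-x'|\ge1\quad(x\ne x').\tag{13}$$

Put $e(x)=-1$ if $x$ lies over $\infty$, and $e(x)=1$ otherwise. Put $e_i(x)=e(x)$ if $x$ lies over $\infty$ or $g_i$, and $e_i(x)=0$ otherwise. The cusps and these data are invariant under $x\mapsto x+1$ and $x\mapsto-x$.

Let $D_i=\tilde J'/\big(2\pi\mathrm i(\tilde J-g_i)\big)$. For $y=\operatorname{Im}\tau\le1$,
$$D_i(\tau)=\begin{cases}\dfrac{e_i(x)}{c_x^2(\tau-x)^2}+O(1/y)&\text{if }\tau\in H_x,\\[2mm] O(1/y)&\text{if $\tau$ lies in no }H_x.\end{cases}\tag{14}$$
Indeed, $\tilde J-g_i$ is a meromorphic function of $e^{2\pi\mathrm i\gamma_x}$ with order $e_i(x)$ at $0$. Thus $D_i=\gamma_x'\cdot\big(e_i(x)+O(e^{-2\pi\operatorname{Im}\gamma_x})\big)$ on $H_x$, where $|\gamma_x'|=\operatorname{Im}\gamma_x/y$. The estimate is uniform because there are finitely many punctures. The remaining points project into a compact subset of $X$, and $y|D_i|$ is invariant under the deck group.

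For admissible $F$, write $\omega(e^{2\pi\mathrm i\zeta})=e^{2\pi\mathrm i\phi(\zeta)}$, where $\phi:\mathbb H\to\mathbb H$ preserves the imaginary axis. At $w=m(e^{2\pi\mathrm i\zeta})$, with $\operatorname{Im}\zeta$ small, the chain rule gives
$$\frac{wF_i'(w)}{F_i(w)}=\frac w{w-\alpha}+\frac{D_i(\phi(\zeta))\,\phi'(\zeta)}{P_\alpha(\zeta)}.\tag{15}$$

For $Q\ge2$, let $\mathcal C$ be the set of cusps with $c_x\le Q$, and let $\mathcal C_0=\mathcal C\cap[0,1)$. For $x\in\mathcal C$, define
$$B_x=\Big\{\tau\in\mathbb C:|\tau-x|<\frac1{2c_xQ}\Big\},\qquad \ell_x=\frac1{c_x\sqrt{hP_\alpha(x)}} .$$
The disks $B_x$ are disjoint by (13). If $Q=o(\sqrt h)$, the radius of $B_x$ divided by $\ell_x$ tends to infinity, uniformly in $x$. Finally, set $s_{-1}=1$ and $s_1=\frac13$.

**Lemma 2.** *Uniformly in $\tau\in\mathbb C$ and $t\in\mathbb R$,*
$$\sum_{x\in\mathcal C:\ \tau\notin B_x}\frac1{c_x^2|\tau-x|^2}=O(Q^2),\qquad \sum_{\substack{x\in\mathcal C:\ t\notin B_x\\|t-x|\le1}}\frac1{c_x|t-x|}=O(Q\log Q).\tag{16}$$
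*If $h\to\infty$ and $\log Q\sim\frac12\log h$, then*
$$2\pi^2\sum_{x\in\mathcal C_0}s_{e(x)}P_\xi(x)\,\ell_x^2=(\beta+o(1))\frac{\log h}h.\tag{17}$$

*Proof.* Consider the cusps $x\in\mathcal C$ with $c_x|x-t|\le u$. The vectors $(c_x,c_x(x-t))$ lie in $[0,Q]\times[-u,u]$. Order them by slope. Consecutive vectors and the origin span triangles with disjoint interiors, each of area at least $\frac12$ by (13). So there are at most $1+4Qu$ such cusps. Summing over dyadic values of $u\ge1/(2Q)$ gives (16), with $t=\operatorname{Re}\tau$ for the first sum. Taking $u=Q$ gives $|\mathcal C_0|=O(Q^2)$. It follows that $\sum_{\mathcal C_0}c_x^{-1}=O(Q)$ and $\sum_{\mathcal C_0}c_x^{-4}=O(1)$.

For each fixed interval $I$, the projection of the segment $I+\mathrm iy$ becomes equidistributed in $X$ for normalized hyperbolic area as $y\downarrow0$ [14]. Let $Y$ be the union of the $H_x$ over one puncture, and let $\psi=P_\xi/P_\alpha$. Approximating $\psi$ by step functions, we get
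$$\int_0^1\psi(t)\mathbf 1_Y(t+\mathrm iy)\,dt\longrightarrow\frac1{2\pi(M-1)}\int_0^1\psi .$$
Integrate against $dy/y$ over $[Q^{-2},1]$. Since $\iint_{H_x}dt\,dy/y=\pi c_x^{-2}$, each $x\in\mathcal C_0$ over this puncture contributes $\pi\psi(x)c_x^{-2}+O\big(c_x^{-4}+(c_xQ)^{-1}\big)$. The errors sum to $O(1)$. Hence the sum over these cusps satisfies
$$\sum\frac{\psi(x)}{c_x^2}=\left(\frac{\int_0^1\psi}{\pi^2(M-1)}+o(1)\right)\log Q .$$
One puncture has weight $s_{-1}=1$ and the other $M$ have weight $s_1=\frac13$. Adding them gives (17). ∎

**The local problem.** For a probability measure $\nu$ on $\mathbb R$, let $G_\nu(\zeta)=\int(t-\zeta)^{-1}d\nu(t)$. For $e=\pm1$, consider the condition
$$e\operatorname{Re}G_\nu'\le\tfrac12\quad\text{on }\mathbb H.\tag{18}$$

**Lemma 3.** *(i) Condition (18) implies $\int t^2d\nu\ge s_e$.*

*(ii) For every $\eta>0$, there are a domain $\Omega_e\subset\mathbb H$ with $\mathbb H\setminus\Omega_e$ bounded and a conformal bijection $\Psi_e(\tau)=\tau+V_e(\tau)$ from $\Omega_e$ onto $\mathbb H$ with the following properties. The function $V_e$ is bounded, $\operatorname{Im}V_e\le0$, and $V_e(-\bar\tau)=-\overline{V_e(\tau)}$. It extends holomorphically to $\infty$, where $V_e(\tau)=\hat s_e/\tau+O(\tau^{-3})$ with $0<\hat s_e\le(1+\eta)s_e$. Moreover,*
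$$\frac1{|\Psi_e'(\tau)|}+\frac1{|\tau^2\Psi_e'(\tau)|}\le C,\qquad \operatorname{Re}\frac e{\tau^2\Psi_e'(\tau)}\le\frac12.\tag{19}$$

*Proof.* Let $\nu_0$ have density $\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$. Let $S(\zeta)=\sqrt{1-4/\zeta^2}$, with $\operatorname{Re}S>0$ on $\mathbb H$. Then
$$G_{\nu_0}=\tfrac12\zeta(S-1),\qquad G_{\nu_0}'=\tfrac12(S^{-1}-1).$$
The function $T=\zeta G_{\nu_0}$ is bounded and continuous on $\overline{\mathbb H}$, and $\operatorname{Re}T(t)\ge-t^2/2$ for real $t$.

(i) Define probability measures by $d\mu_1=t^2d\nu_0$ and $d\mu_{-1}=\frac13(4-t^2)d\nu_0$. From $G_{\mu_1}=\zeta+\zeta^2G_{\nu_0}$ and $3G_{\mu_{-1}}=4G_{\nu_0}-G_{\mu_1}$, we obtain
$$G_{\mu_1}'=1+3T+2/S,\qquad -G_{\mu_{-1}}'=1+T .$$
The kernel $\operatorname{Re}(t-t'-\mathrm iy)^{-2}$ is bounded and symmetric in $t,t'$. Thus, for $y>0$,
$$\tfrac12\ge\int e\operatorname{Re}G_\nu'(t+\mathrm iy)\,d\mu_e(t)=\int e\operatorname{Re}G_{\mu_e}'(t+\mathrm iy)\,d\nu(t)\ge1+\frac1{s_e}\int\operatorname{Re}T(t+\mathrm iy)\,d\nu(t).$$
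Letting $y\downarrow0$ gives $\frac12\ge1-\frac1{2s_e}\int t^2d\nu$, as required.

(ii) For $e=-1$, the measure $\nu_0$ satisfies (18) and has variance $1$. For $e=1$, take the law of the product of two independent variables, one with law $\nu_0$ and one uniform on $[0,1]$. It has variance $\frac13$. Its transform $\int_0^1G_{\nu_0}(\zeta/u)\,du/u$ has derivative $-G_{\nu_0}/\zeta=(1-S)/2$, so it satisfies (18).

Both laws are even and unimodal. Convolve the relevant one with a smooth, even, unimodal probability density of small compact support. This preserves (18), and it preserves even unimodality because such laws are mixtures of centered uniform laws. We obtain a measure $\nu$ with smooth compactly supported density $\varrho$ and variance $\hat s_e\le(1+\eta)s_e$.

The function $G=G_\nu$ is smooth on $\overline{\mathbb H}$. It has no zero there: $\operatorname{Im}G>0$ on $\mathbb H$ and where $\varrho>0$, and at other real points the integrand has one sign. On $\mathbb H$, the function
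$$\zeta G'(\zeta)=\int\frac{t\varrho'(t)}{t-\zeta}\,dt$$
has negative imaginary part. So the derivative of $z\mapsto G(\exp z)$ lies in an open half-plane on the convex strip $0<\operatorname{Im}z<\pi$. Integrating along segments shows that $G$ is injective.

Put $\psi=-1/G$, $\Omega_e=\psi(\mathbb H)$ and $\Psi_e=\psi^{-1}$. At infinity, $\psi$ has the real Laurent expansion $\zeta-\hat s_e/\zeta+O(\zeta^{-3})$. Hence $\mathbb H\setminus\Omega_e$ is bounded, and so are $\psi-\zeta$, $\psi'$ and $G'$. The Cauchy–Schwarz inequality gives $|G|^2\le\operatorname{Im}G/\operatorname{Im}\zeta$, that is, $\operatorname{Im}\psi\ge\operatorname{Im}\zeta$. Evenness of $\nu$ gives the symmetry. Finally, (19) follows from $1/(\tau^2\Psi_e'(\tau))=G'(\Psi_e(\tau))$. ∎

**Polynomial approximation.** The next lemma uses the standard method of cutting off a function and correcting it by a $\bar\partial$-equation. The error must be small relative to all the $F_i$ at once.

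**Lemma 4.** *For each $\eta\in(0,1)$ there is $K$ such that the following holds for all large $N$, with $r_N=e^{-4K/N}$. Let $F$ be admissible, with $\operatorname{Re}(wF_i'/F_i)\le N/2$ on $\mathbb D$ for all $i$. Then there is a real polynomial $f$ of degree at most $(1+\eta)N$ such that*
$$|f(w)-F(w)|\le\tfrac12(|w|/r_N)^{\eta N/4}\min_i|F_i(w)|\qquad(|w|\le r_N).\tag{20}$$

*Proof.* Let $\delta=K/N\le1$ and write $w=e^{\sigma-3\delta+\mathrm i\theta}$. Derivatives and integrals below refer to the coordinate $\sigma+\mathrm i\theta$ on the cylinder. The function $F$ is defined for $\sigma<3\delta$. A star denotes evaluation at $(-\sigma,\theta)$. Constants do not depend on $K$, $N$ or $F$.

In these coordinates, (10) and the hypothesis give
$$R^\#\le\frac C{3\delta-\sigma},\qquad |F_i|\le e^{N\sigma}|F_i^*|\quad\text{for }0\le\sigma<3\delta,\tag{21}$$
where the first bound holds for all $\sigma<3\delta$.

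*Step 1: a weight.* Let $W=(\sum_i|F_i|^{-2})^{-1/2}$. The derivative $\partial_\sigma\log W$ is a convex combination of the $\partial_\sigma\log|F_i|$, so it is at most $N/2$. The Laplacian of $-2\log W$ is the pullback by $R$ of the Laplacian of $\log\sum_i\prod_{k\ne i}|z-g_k|^2$. The latter defines a smooth form on the Riemann sphere, so $|\Delta\log W|\le C(R^\#)^2$.

Define $U=\log W$ for $\sigma\le0$ and $U=\log W^*+N\sigma$ for $\sigma\ge0$. The jump of $\partial_\sigma U$ at $\sigma=0$ is $N-2\partial_\sigma\log W\ge0$. Therefore, for some constant $A$,
$$\Delta U\ge-\frac A{\delta^2+\sigma^2}$$
in the sense of distributions.

*Step 2: a smooth extension.* Fix a smooth partition of unity $\vartheta_1,\dots,\vartheta_M$ on the sphere, with $\vartheta_i=1$ near $g_i$ and also $\vartheta_1=1$ near $\infty$. Where $\vartheta_i(R)\ne0$, the ratios $|F_i/F_k|$ are bounded, so $|F_i|\le CW$. Where $(\nabla\vartheta_i)(R)\ne0$, the value $R$ stays away from $\infty$ and from every $g_k$. Since $R(\alpha)=\infty$, estimate (10) keeps such points away from $w=\alpha$. Hence $W\ge c$ at those points.

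Let $\chi(\sigma)$ be a smooth cutoff equal to $1$ for $\sigma\le\delta$ and to $0$ for $\sigma\ge2\delta$, with $|\chi'|\le C/\delta$. Set
$$\tilde F=\chi F+(1-\chi)L\sum_ig_i\vartheta_i(R^*).$$
Then
$$\bar\partial\tilde F=\bar\partial\chi\sum_i\vartheta_i(R^*)F_i+(1-\chi)L\sum_ig_i\,\bar\partial[\vartheta_i(R^*)].$$
This vanishes for $\sigma<\delta$. By (21), the preceding paragraph, and the bound $|L|\le2e^{N\sigma}$ for $\sigma\ge0$, we have $|\bar\partial\tilde F|\le Ce^U/\delta$.

*Step 3: the correction.* We use Hörmander's estimate [15, Theorem 2.2.1′] in the following form. Let $\varphi$ be continuous on the cylinder, with $\Delta\varphi\ge\Theta$ for a positive continuous function $\Theta$. Then $\bar\partial u=b$ has a solution with
$$\int|u|^2e^{-\varphi}\le4\int|b|^2e^{-\varphi}/\Theta,$$
provided the right side is finite. This is the planar estimate on $\mathbb C\setminus\{0\}$ for the weight $\varphi+2\log|w|$.

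Define $E(\sigma)$ by
$$E(0)=0,\qquad E'(\sigma)=\frac{\eta N}2+\frac{A+5}\delta\arctan\frac\sigma\delta .$$
For large $K$, we have $\eta N/4\le E'\le3\eta N/4$. Divide the $\theta$-circle into $\lceil2\pi/\delta\rceil$ equal arcs $I_j$ with midpoints $\theta_j$. Put
$$Z_j=1+\frac{\sigma^2+2-2\cos(\theta-\theta_j)}{\delta^2},\qquad \varphi_j=2(U+E-\log Z_j).$$
Since $\Delta\log Z_j\le\Delta Z_j/Z_j\le4/(\delta^2+\sigma^2)$, we have $\Delta\varphi_j\ge2/(\delta^2+\sigma^2)$.

Solve $\bar\partial u_j=\mathbf 1_{\theta\in I_j}\bar\partial\tilde F$ with the weight $\varphi_j$. On the support of the right side, $\sigma\ge\delta$ and $Z_j\le3(\sigma/\delta)^2$. Thus
$$\int|u_j|^2e^{-\varphi_j}\le C\delta^2\iota_K^2,\qquad \iota_K^2=\int_1^\infty t^6e^{-\eta Kt/2}\,dt.\tag{22}$$

For $\sigma<0$, the function $u_j$ is holomorphic, $E\le0$, and $|u_j|^2/W^2=\sum_i|u_j/F_i|^2$ is subharmonic. On a disk of radius $\delta$, the function $Z_j$ varies by a bounded factor. The mean value inequality and (22) therefore give $|u_j|\le C\iota_KW/Z_j$ on the circle $\sigma=-\delta$, which is $|w|=r_N$. Moreover $\sum_j1/Z_j\le C$, and $\iota_K\to0$ as $K\to\infty$. Fix $K$ so large that $u=\sum_ju_j$ satisfies $|u|\le W/2$ on this circle.

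*Step 4: the degree.* The function $f=\tilde F-u$ is holomorphic on $\mathbb C\setminus\{0\}$. For $\sigma\le0$, the function $W$ is bounded and $E\le\eta N\sigma/4$. By (22), the Laurent series of $u$ at $w=0$ contains only exponents greater than $\eta N/4$. So $f$ is entire, and Schwarz's lemma applied to each $u/F_i$ gives (20).

As $\sigma\to\infty$, we have $\tilde F=O(e^\sigma)$ and $\varphi_j\le2(1+\eta)N\sigma$. Hence $\int_{\sigma>0}|f|^2e^{-2(1+\eta)N\sigma}<\infty$, and $f$ is a polynomial of degree at most $(1+\eta)N$. Replacing $f$ by $\frac12\big(f(w)+\overline{f(\bar w)}\big)$ makes it real and preserves (20). ∎

### F. Proof of Proposition 1: Lower Bound

Let $F\in\mathcal F_h$. We may assume that $\varepsilon_F(\xi)\le2\beta\log h/h$. Each root $w_0$ of $F_i$ has $|w_0|>1$, so $\operatorname{Re}\frac w{w-w_0}\le\frac12$ on $\mathbb D$. Therefore
$$\operatorname{Re}(wF_i'/F_i)\le h/2\quad\text{on }\mathbb D.\tag{23}$$

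The Herglotz representation of $-\log(\omega(z)/z)$ gives a nonnegative $1$-periodic measure $\mu$ such that
$$\phi(\zeta)=\zeta+\int_{[0,1)}\pi\cot\pi(t-\zeta)\,d\mu(t),\qquad \varepsilon_F(\xi)=2\pi^2\int_{[0,1)}P_\xi\,d\mu.\tag{24}$$
In particular, $\mu([0,1))=O(\log h/h)$.

Take $Q=\sqrt h/\log^3h$. For $x\in\mathcal C_0$, define
$$T_x=\frac1{\ell_x}\int_{|t-x|\le1/2,\ t\notin B_x}\frac{d\mu(t)}{|t-x|}.$$
By periodicity and (16),
$$\sum_{x\in\mathcal C_0}\frac{T_x}{c_x^2}\le C\sqrt h\,Q\log Q\cdot\mu([0,1))=O(1/\log h).$$
Call $x$ *good* if $T_x\le1/\log h$. The other cusps satisfy $\sum c_x^{-2}=O(1)$, so they contribute $O(1/h)$ to (17). We claim that, uniformly over $F$ and good $x$,
$$\mu(B_x\cap\mathbb R)\ge(s_{e(x)}-o(1))\,\ell_x^2.\tag{25}$$

Suppose not. Then there is a sequence of triples $(h,F,x)$, with $h\to\infty$ and $x$ good, along which $\mu(B_x\cap\mathbb R)/\ell_x^2\le s<s_e$. Here $s$ is fixed, and we may assume that $e=e(x)=e_i(x)$ for a fixed sign $e$ and a fixed index $i$.

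Let $\tilde\mu$ be the image of $\ell_x^{-2}\mu|_{B_x\cap\mathbb R}$ under $t\mapsto(t-x)/\ell_x$. Locally uniformly on $\mathbb H$, (24) gives
$$\tilde\phi(\zeta):=\frac{\phi(x+\ell_x\zeta)-x}{\ell_x}=\zeta+\int\frac{d\tilde\mu(t)}{t-\zeta}+O(\ell_x+T_x).$$
Along a subsequence, $\tilde\mu$ converges vaguely to a measure $\mu_\infty$ of mass at most $s$. Then $\tilde\phi$ converges locally uniformly to $\zeta+\int(t-\zeta)^{-1}d\mu_\infty(t)$. A function of this form equals $-1/G_\nu$ for a probability measure $\nu$ with mean zero and variance $\mu_\infty(\mathbb R)$ [16, Proposition 2.2].

Fix $\zeta\in\mathbb H$. Since $c_x^2\ell_x\to0$, the point $x+\ell_x\tilde\phi(\zeta)$ eventually lies in $H_x$. Also $1/\ell_x=o(h)$. Evaluating (15) at $x+\ell_x\zeta$ and using (14), we get
$$\frac1h\,\frac{wF_i'(w)}{F_i(w)}=e\,\frac{\tilde\phi'(\zeta)}{\tilde\phi(\zeta)^2}+o(1)\longrightarrow e\,G_\nu'(\zeta).$$
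By (23), $\nu$ satisfies (18). Its second moment is at most $s<s_e$, which contradicts Lemma 3(i). This proves (25).

The intervals $B_x\cap\mathbb R$ are disjoint modulo $1$, and their lengths tend to zero uniformly. Combining (24), (25) and (17) gives $\varepsilon_F(\xi)\ge(\beta-o(1))\log h/h$. ∎

### G. Proof of Proposition 1: Upper Bound

Fix $\eta\in(0,1)$ and take the maps of Lemma 3(ii). Put
$$Q=\sqrt h/(\log h)^{1/4},\qquad y_0=Q^{-2}=\sqrt{\log h}\,/h .$$
We construct the inverse of $\phi$ by adding local inverse maps, in the way that inverse transforms are added in free convolution [16].

*Step 1: the sum of the local maps.* For $x\in\mathcal C$, let
$$\tau_x=(\tau-x)/\ell_x,\qquad V^x(\tau)=\ell_xV_{e(x)}(\tau_x).$$
The function $V^x$ is defined on $x+\ell_x\Omega_{e(x)}$, which contains $\mathbb H\setminus B_x$ for large $h$. Outside $B_x$,
$$V^x(\tau)=\frac{\hat s_{e(x)}\ell_x^2}{\tau-x}+O\Big(\frac{\ell_x^4}{|\tau-x|^3}\Big),\qquad (V^x)'(\tau)=O\Big(\frac{\ell_x^2}{|\tau-x|^2}\Big).\tag{26}$$
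On the open set $\Omega=\bigcap_{x\in\mathcal C}(x+\ell_x\Omega_{e(x)})$, define
$$\Phi(\tau)=\tau+\sum_{x\in\mathcal C_0}\ \lim_{n\to\infty}\sum_{|k|\le n}V^{x+k}(\tau).$$
The sums converge locally uniformly. We have $\Phi(\tau+1)=\Phi(\tau)+1$ and $\Phi(-\bar\tau)=-\overline{\Phi(\tau)}$.

By (26) and (16),
$$\Phi'(\tau)=\begin{cases}\Psi_{e(x)}'(\tau_x)+O(Q^2/h)&\text{if }\tau\in B_x,\\ 1+O(Q^2/h)&\text{if $\tau$ lies in no }B_x.\end{cases}\tag{27}$$
Since $Q^2/h\to0$, (19) gives $|\Phi'|\ge c$.

We also have $\Phi(\tau)-\tau=o(1)$ uniformly on $\Omega$. Indeed, the terms with $|\operatorname{Re}\tau-x|>1$, summed symmetrically, contribute $O(\sum_{\mathcal C_0}\ell_x^2)=O(\log h/h)$. At most one term has $\tau\in B_x$, and it is $O(h^{-1/2})$. Each remaining term is $O\big(\ell_x^2(1+|\tau-x|^{-2})\big)$, and these sum to $O(Q^2/h)$ by (16).

*Step 2: inversion.* Every $V^x$ has nonpositive imaginary part. Hence $\operatorname{Im}\Phi(\tau)\le\operatorname{Im}\tau$, and $\operatorname{Im}\Phi(\tau)\le\ell_x\operatorname{Im}\Psi_{e(x)}(\tau_x)$ for every $x\in\mathcal C$. Since $\Psi_e$ is a homeomorphism onto $\mathbb H$ and $V_e$ is bounded, $\operatorname{Im}\Psi_e$ tends to zero at every finite boundary point of $\Omega_e$. Thus $\limsup\operatorname{Im}\Phi\le0$ at every finite boundary point of $\Omega$.

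As $\Phi(\tau)-\tau$ is bounded, $\Phi$ is a proper map from $\{\tau\in\Omega:\operatorname{Im}\Phi(\tau)>0\}$ to $\mathbb H$. It has no critical points, so it is a covering. The preimages of a point with large imaginary part lie in $\{\operatorname{Im}\tau>1\}$, where $\operatorname{Re}\Phi'>0$ and $\Phi$ is injective. The covering is therefore a bijection.

Define $\phi(\zeta)=\Phi^{-1}(\zeta+\mathrm iy_0)$ and $\omega(e^{2\pi\mathrm i\zeta})=e^{2\pi\mathrm i\phi(\zeta)}$. The function $\omega$ is real, maps a neighborhood of $\overline{\mathbb D}$ holomorphically into $\mathbb D$, and satisfies $\omega(z)/z=1+o(1)$ uniformly. By Lemma 1, $F=L\cdot(J\circ\omega\circ m)$ is admissible. It is holomorphic near $\overline{\mathbb D}$, and no $F_i$ vanishes there. As $h\to\infty$, these functions $F$ are uniformly bounded on compact subsets of $\mathbb D$.

*Step 3: the derivative bound.* Let $\zeta$ be real and $\tau=\phi(\zeta)$. Then $y_0\le\operatorname{Im}\tau=o(1)$ and $\phi'(\zeta)=1/\Phi'(\tau)$.

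Suppose first that $\tau\in B_x$ for some $x\in\mathcal C$. Then $\operatorname{Im}\gamma_x(\tau)\ge4Q^2y_0=4$, so $\tau\in H_x$. By (14), (27) and (19),
$$\operatorname{Re}\frac{D_i(\tau)}{\Phi'(\tau)}=hP_\alpha(x)\operatorname{Re}\frac{e_i(x)}{\tau_x^2\Psi'_{e(x)}(\tau_x)}+O(Q^2)\le\frac h2P_\alpha(x)+O(Q^2).$$
Moreover $\zeta-x=o(1)$, so $P_\alpha(x)/P_\alpha(\zeta)=1+o(1)$.

Suppose next that $\tau$ lies in no $B_x$. Then $c_x|\tau-x|\ge1/(2Q)$ for every cusp: for $c_x\le Q$ this is the assumption, and for $c_x>Q$ it follows from $\operatorname{Im}\tau\ge Q^{-2}$. Thus (14) gives $D_i(\tau)/\Phi'(\tau)=O(Q^2)$.

In both cases, (15) gives $\operatorname{Re}(wF_i'/F_i)\le(1+\eta)h/2$ on the unit circle for large $h$. The maximum principle extends this bound to $\mathbb D$.

*Step 4: the value of $\varepsilon_F(\xi)$.* If $\xi=e^{-2\pi y}>0$, put $\tau=\phi(\mathrm iy)$, which is purely imaginary. Then $\varepsilon_F(\xi)=2\pi(\operatorname{Im}\tau-y)$ and $\operatorname{Im}\Phi(\tau)=y+y_0$. We also have
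$$-\sum_{k\in\mathbb Z}\operatorname{Im}\frac1{\tau-x-k}=\pi P_{\omega(\xi)}(x).$$
Since $\omega(\xi)\to\xi$, (26) and (17) give
$$\varepsilon_F(\xi)=2\pi y_0+2\pi^2\sum_{x\in\mathcal C_0}\hat s_{e(x)}P_{\omega(\xi)}(x)\,\ell_x^2+O(h^{-2})\le\big((1+\eta)\beta+o(1)\big)\frac{\log h}h .$$
The same formula holds for $\xi=0$, by letting $y\to\infty$.

*Step 5: passing to a polynomial.* Apply Lemma 4 with $N=(1+\eta)h$. It gives a real polynomial $f$ of degree at most $(1+\eta)^2h$. By (20), $f(\alpha)>0$ and no $f-g_iL$ vanishes for $|w|\le r_N$.

Choose $t$ so that $(1-t)(1-\alpha)=1-r_N$. The map $w\mapsto\alpha+t(w-\alpha)$ sends $\overline{\mathbb D}$ into $\{|w|\le r_N\}$. Hence the polynomial $f^{[t]}$ defined by (11) lies in $\mathcal F_{h'}$ for every integer $h'\ge(1+\eta)^2h$.

We have $1-t=O(1/h)$. By (20), the local boundedness of $F$ and Cauchy's estimate,
$$f^{[t]}(m(\xi))=F(m(\xi))+O(1/h).$$
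Since $\Lambda_\xi'(0)>0$, (9) gives $\varepsilon_{f^{[t]}}(\xi)=\varepsilon_F(\xi)+O(1/h)$. For a given large $h'$, take $h=\lfloor h'/(1+\eta)^2\rfloor$. This yields
$$\limsup_{h'\to\infty}\frac{h'\,\varepsilon_{h'}(\xi)}{\log h'}\le(1+\eta)^3\beta .$$
Letting $\eta\downarrow0$ completes the proof of Proposition 1. ∎
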